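# Capped Divergences and Hypothesis Elimination for Sequential Hypothesis Testing with Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active Sequential Hypothesis Testing (SHT) with $H$ hypotheses and sample cost $\delta$. Vershinin, Cohen, and Gurewitz showed that deterministic elimination attains an Average Bayes Risk (ABR) of $\Theta(\delta\ln(1/\delta))$ when all log-likelihood ratios have finite variance. We remove this assumption and put none in its place. Divergences may be infinite, and supports may differ.

Let $T$ be Chernoff's first-order sample size, computed after capping each log-likelihood ratio at $\ln(H/\delta)$. Up to an additive $O(\delta\ln(2T))$, every strategy has ABR at least $\delta T$, and an explicit deterministic elimination algorithm has ABR at most $\kappa_H\delta T$. Here $\kappa_H$ is the expected maximum of $H-1$ independent $\mathrm{Gamma}(2,1)$ variables. We further establish that: (i) the constants $1$ and $\kappa_H$ are best possible for every $H$; (ii) a variant of the algorithm attains the optimal ABR up to the same additive term; and (iii) the exact leading constant is NP-hard to approximate within $(1-\varepsilon)\ln H$, while $\kappa_H=(1+o(1))\ln H$.

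## I. Introduction

Many detection systems must decide both what to measure and when to stop measuring. Wald [2] addressed the second question for two hypotheses by comparing an accumulated Log-Likelihood Ratio (LLR) with two thresholds, and Armitage [3] treated several hypotheses through pairwise comparisons. Chernoff [4] let the Decision Maker (DM) choose among actions. He found that the optimal ABR is asymptotically a multiple of $\delta\ln(1/\delta)$, with a coefficient given by a game whose payoffs are Kullback-Leibler Divergences (KLDs). Later work [5], [6] allowed actions that fail to separate some pairs of hypotheses.

This theory has been refined in two directions. Keener [7] and Lalley and Lorden [8] studied the second-order term through an associated control problem. For bounded LLRs, Peng and Cheng [9] recently classified its order for up to five hypotheses and found a continuum of orders for six. In the other direction, Degenne and Serré [10] identified the coefficient of $\ln(1/\delta)$ for very general composite models.

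Vershinin, Cohen, and Gurewitz [1] approached the problem by elimination. Their deterministic algorithms $\Phi$, $\Phi$-$\Delta$, and $I$ repeat an action until some hypotheses can be discarded. Assuming finite LLR variances, their main result [1, Theorems 1–2 and Corollary 1] gives error probability at most $\delta$, $\Theta(\ln(1/\delta))$ samples, and an ABR of $\Theta(\delta\ln(1/\delta))$. Lin et al. [11] subsequently combined elimination with Track-and-Stop and proved a finite-sample bound with Chernoff's leading term.

All of these results describe evidence that grows linearly in time. That description fails in simple models, such as locating one Cauchy source among Gaussian ones. There the information rate is infinite and the coefficient of $\ln(1/\delta)$ is zero, which leaves even the order of the optimal risk undetermined. A finite KLD can also mislead at a given $\delta$, since it gives full credit to rare samples whose LLR far exceeds the threshold.

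In this paper, we determine the order of the optimal ABR for every finite model with distinguishable hypotheses, with sharp constants. Our contributions are as follows:

- We propose a deterministic elimination algorithm, $\chi_1$, and prove that for all $\delta\le1/4$,
$$T-K\ln(2T)\le\frac{\mathrm{ABR}^*}{\delta}\le\frac{\mathrm{ABR}(\chi_1)}{\delta}\le\kappa_HT+K\ln(2T).\tag{1}$$
Here $\mathrm{ABR}^*$ is the optimum over all strategies, and $T$ is computed by linear programming from capped divergences. The constant $K$ depends only on $H$ and on the Hellinger separation of the hypotheses.
- We show that neither leading constant in (1) can be improved, for any $H$.
- We characterize the models in which the $\delta\ln(1/\delta)$ law of [1] is optimal. Outside them, the algorithms of [1] can lose an unbounded factor.
- We show that a variant, $\chi_*$, is within $K\ln(2T)$ samples of optimal under all hypotheses simultaneously, and that its leading constant is NP-hard to approximate.

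For a fixed model with bounded LLRs, the expansions in [7]–[9] are finer than our explicit bounds. What is gained here is validity for all distributions, uniformly.

The closest antecedent of (1) is Erickson's inequality [12, Lemma 1]. It places the expected time for a random walk with nonnegative steps $Y$ to pass level $\gamma$ between one and two times $\gamma/\mathbb E\min\{Y,\gamma\}$. Lemmas 2 and 3 below extend it to controlled LLR walks in any dimension, with $\kappa_H$ in place of $2$. Truncated means are also standard in stochastic packing [13], and logarithmic greedy guarantees are known for stochastic covering [14], [15]. For fixed-sample binary testing, a constant-factor formula without moment assumptions appears in [16]. Our sparse exploration follows an idea of [5], and Lemma 4 adapts the completion argument of [9, Eq. (1)]. The new ingredient is the coupon-collector potential of Section IV-B, which yields the exact constant.

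## II. System Model

### A. Notation

Logarithms are natural, $z^+=\max\{z,0\}$, and $\ln^+z=(\ln z)^+$. The $j$th unit vector is $e_j$, and inequalities between vectors are coordinatewise. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation under hypothesis $\theta$.

### B. Model

The true hypothesis $\theta$ is uniform on $\mathcal H=\{0,\dots,H-1\}$, where $H\ge2$. We put $n=H-1$. At each step, the DM chooses an action $a$ from a finite set $\mathcal A$ and receives a fresh sample with known density $f_\theta^a$. The sample spaces and their $\sigma$-finite dominating measures are arbitrary.

A *rule* chooses each action from the past, possibly at random. A *strategy* $\Gamma$ consists of a rule, a stopping time $N$ that is almost surely finite under every hypothesis, and a decision $\hat\theta$. With $p_e(\Gamma)=\mathbb P(\hat\theta\ne\theta)$, set
$$\mathrm{ABR}(\Gamma)=\delta\,\mathbb E[N\mid\Gamma]+p_e(\Gamma),\qquad \mathrm{ABR}^*=\inf_\Gamma\mathrm{ABR}(\Gamma).$$

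We keep only one of the three assumptions of [1], without which the error cannot vanish:

**(Validity)** For all $i\ne j$, some action has different distributions under $i$ and $j$.

Equivalently, there is an $h>0$ such that every pair $i\ne j$ has an action with $\int(f_i^af_j^a)^{1/2}\le1-h$. Throughout, $K$ denotes a positive constant that depends only on $H$ and $h$ and may change from line to line.

Fix one such action for each pair. A *round* takes one sample from each of these $\binom H2$ actions. The LLR $Z_j$ of $\theta$ against $j$ over one round satisfies
$$\mathbb E_\theta e^{-Z_j/2}\le e^{-h}.\tag{2}$$

## III. Preliminaries

This section recalls two likelihood-ratio inequalities and defines the quantities in (1).

### A. Likelihood-Ratio Inequalities

Let $L_{ij}(t)$ be the LLR of $i$ against $j$ after $t$ samples, with $L_{ij}(0)=0$. It equals $-\infty$ if the likelihood of $i$ vanishes, and $+\infty$ if only that of $j$ vanishes. Under $\mathbb P_\theta$ and any rule, $e^{-L_{\theta j}(t)}$ is a nonnegative supermartingale. Ville's maximal inequality gives
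$$\mathbb P_\theta\big(L_{\theta j}(t)\le-u\text{ for some }t\big)\le e^{-u}.\tag{3}$$
The same bound holds conditionally for the LLR of the samples that follow a stopping time. Also, if an event $E$ is determined at a finite stopping time $N$, a change of measure gives
$$\mathbb P_\theta\big(E,\ L_{\theta j}(N)<b\big)\le e^b\,\mathbb P_j(E).\tag{4}$$

Let $M_{ij}(t)=\max_{s\le t}L_{ij}(s)$. For a threshold $\gamma>0$, define
$$\tau_i=\inf\{t:M_{ij}(t)\ge\gamma\text{ for all }j\ne i\},\qquad V_i(\gamma)=\inf_{\text{rules}}\mathbb E_i\tau_i.$$
Thus $V_i(\gamma)\ge1$ is the least expected time in which a DM who knows that $i$ is true can defeat all its rivals. Conditioning on the random seed shows that deterministic rules give the same infimum.

### B. The Capped Divergence

For $\beta\ge2$, define
$$D_\beta(f\Vert g)=\mathbb E_f\min\Big\{\ln\frac{f(X)}{g(X)},\ \beta\Big\}.$$
Since $\min\{z,\beta\}\ge2(1-e^{-z/2})$, we have $2(1-\int\sqrt{fg})\le D_\beta\le\beta$. As $\beta\to\infty$, $D_\beta$ increases to the KLD, and $D_\beta/\beta\to\mathbb P_f(g(X)=0)$.

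Playing Chernoff's game with capped payoffs defines $T_i(\beta)$:
$$\frac{\beta}{T_i(\beta)}=\max_\lambda\min_{j\ne i}\sum_a\lambda_aD_\beta(f_i^a\Vert f_j^a)=\min_w\max_a\sum_{j\ne i}w_jD_\beta(f_i^a\Vert f_j^a).\tag{5}$$
Here $\lambda$ and $w$ are probability vectors, and the second equality is the minimax theorem. Using $D_\beta\le\beta$, and taking $\lambda$ uniform over a round, we get
$$1\le T_i(\beta)\le K\beta.\tag{6}$$
We write $T(\beta)$ and $V(\gamma)$ for the averages of $T_i(\beta)$ and $V_i(\gamma)$ over $i\in\mathcal H$.

### C. The Double Dixie Cup Problem

Suppose that $n$ types of coupons arrive in independent unit-rate Poisson processes. Let $G_j(r)$ be the time of the $r$th arrival of type $j$, with $G_j(r)=0$ for $r\le0$. For an integer $m\ge1$, put
$$\kappa_{H,m}=\mathbb E\max_jG_j(m+1)\le m+1+\sqrt{n(m+1)}.\tag{7}$$
The inequality bounds the largest squared deviation from the mean by the sum of all $n$ of them. The constant in (1) is
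$$\kappa_H=\kappa_{H,1}=\int_0^\infty\Big[1-\big(1-(1+s)e^{-s}\big)^{H-1}\Big]ds.$$
For example, $\kappa_2=2$ and $\kappa_3=11/4$. Newman and Shepp [17] showed that $\kappa_H=\ln H+\ln\ln H+O(1)$.

## IV. Hypothesis Elimination with Capped Divergences

In this section, we describe the elimination procedure and then the rules it uses to select actions.

### A. The $\chi$ Algorithm

The Capped Hypothesis Identification (CHI, or $\chi$) algorithm gives each hypothesis $i$ a deterministic rule $\pi_i$ and a private sequence of samples, called its *track*. The rule $\pi_i$ sees only track $i$, and $L_{ij}$ is computed from that track alone. Separate exploration rounds decide which track advances. A paused track later resumes where it stopped.

**Algorithm 1: The $\chi$ Algorithm.** Initially all hypotheses are alive. For iterations $r=1,2,\dots$:

1. Take one exploration round.
2. Let the *leader* $i\in\mathcal H$ maximize the likelihood of the $r$ exploration rounds. The leader need not be alive.
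3. Advance track $i$ by $\lceil e^{hr/2}\rceil$ samples, using $\pi_i$. After each sample, permanently discard every $j\ne i$ with $L_{ij}\ge\gamma$.

Stop as soon as at most one hypothesis is alive. Declare it, or declare $0$ if none remains. All ties are broken by index.

Unlike the algorithms of [1], $\chi$ may change its action before anything has been discarded. Proposition 1 shows that this freedom is necessary.

### B. Action Selection: The Coupon Rule

Fix an integer $m\ge1$ with $\beta=\gamma/m\ge2$. We count evidence in coupons of size $\beta$, so the state of track $i$ is
$$x_j(t)=\min\{M_{ij}(t)/\beta,\ m+1\},\qquad j\ne i.$$
Although $m$ coupons defeat a rival, we measure progress toward $m+1$. The extra coupon leaves room for a full capped step from any position below the threshold.

For $x\in[0,\infty)^n$, define
$$\Psi(x)=\mathbb E\max_jG_j\big(m+1-\lfloor x_j+U_j\rfloor\big),\qquad w_j(x)=\Psi(x)-\Psi(x+e_j).$$
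The $U_j$ are uniform on $[0,1)$, independent of each other and of the arrivals. Thus $\Psi$ is the expected time a coupon collector still needs, and $w_j$ is the saving from one more coupon of type $j$. The *coupon rule* selects
$$a^*=\operatorname*{argmax}_{a\in\mathcal A}\ \sum_{j\ne i}w_j(x(t))\,D_\beta(f_i^a\Vert f_j^a).\tag{8}$$

We write $\chi_m$ for Algorithm 1 with this rule on every track. We write $\chi_*$ for Algorithm 1 with any deterministic rules satisfying $\mathbb E_i\tau_i\le V_i(\gamma)+1$.

## V. Performance Analysis

We first bound the error probability and the expected number of samples. We then derive the optimal ABR, show that the bounds are sharp, and discuss complexity.

### A. Bounding the Error Probability

**Theorem 1 (Error Probability).** *For any rules $\pi_i$ and every $\theta$, Algorithm 1 satisfies $\mathbb P_\theta(\hat\theta\ne\theta)\le ne^{-\gamma}$. In particular, $p_e\le\delta$ when $\gamma=\ln(H/\delta)$.*

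*Proof:* An error requires that $\theta$ be discarded. Then the LLR of $\theta$ against $i$ falls to $-\gamma$ or below on some track $i\ne\theta$. Apply (3) to each of these $n$ tracks. ∎

### B. Bounding the Expected Number of Samples

We begin by showing that almost all the cost is incurred on the correct track.

**Lemma 1.** *If $v=\mathbb E_\theta\tau_\theta$ is finite under $\pi_\theta$, then Algorithm 1 has $\mathbb E_\theta N\le v+K\ln(2v)$.*

*Proof:* The probability of a wrong leader decays faster than the iterations lengthen. See Appendix A-A. ∎

The next lemma is the main step.

**Lemma 2.** *For $\gamma\ge2m$, the coupon rule satisfies*
$$\mathbb E_\theta\tau_\theta\le\Big(\kappa_{H,m}+\frac{2Hm^2\ln(20H\gamma)}{\gamma}\Big)\,T_\theta(\gamma/m).$$

*Proof:* Before $\tau_\theta$, the weights $w_j$ form a probability vector, so (5) bounds the score in (8) from below. Convexity properties of $\Psi$ turn this score into a decrease of $\Psi$. Negative LLR increments are handled by summation by parts. See Appendix A-B. ∎

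The converse has two parts. The first compares $V_\theta$ with $T_\theta$, and the second compares an arbitrary strategy with $V_\theta$.

**Lemma 3.** *For $\gamma\ge2$, $\;V_\theta(\gamma)\ge\big(1-\frac{\ln\gamma+2}{\gamma}\big)T_\theta(\gamma)$.*

*Proof:* See Appendix A-C. ∎

**Lemma 4.** *For any rule and any almost surely finite stopping time $\sigma$,*
$$V_\theta(\gamma)\le\mathbb E_\theta\sigma+K\Big(1+\mathbb E_\theta\big(\gamma-\min_{j\ne\theta}L_{\theta j}(\sigma)\big)^+\Big).\tag{9}$$
*Consequently, every strategy satisfies*
$$\mathbb E_\theta N\ge V_\theta(\gamma)-K\big(1+\ln^+(p_ee^\gamma)\big).\tag{10}$$

*Proof:* See Appendix A-D. ∎

From now on, $\delta\le1/4$ and $\gamma=\ln(H/\delta)$, so that $\gamma>2$. An omitted argument of $T$, $T_\theta$, $V$, or $V_\theta$ is $\gamma$.

**Theorem 2 (Expected Number of Samples).** *For every $\theta$, every strategy with $p_e\le\delta$ has*
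$$\mathbb E_\theta N\ge V_\theta-K\ge T_\theta-K\ln(2T_\theta).$$
*On the other hand,*
$$\begin{aligned}
\mathbb E_\theta[N\mid\chi_*]&\le V_\theta+K\ln(2T_\theta),\\
\mathbb E_\theta[N\mid\chi_1]&\le\kappa_HT_\theta+K\ln(2T_\theta),\\
\mathbb E_\theta[N\mid\chi_m]&\le\kappa_{H,m}T_\theta(\gamma/m)+Km\ln\gamma\qquad(\gamma\ge2m).
\end{aligned}$$

*Proof:* By (6) and the inequality $z\ln(1/z)\le1$,
$$\frac{T_\theta\ln\gamma}{\gamma}=\frac{T_\theta}{\gamma}\ln T_\theta+\frac{T_\theta}{\gamma}\ln\frac{\gamma}{T_\theta}\le K\ln(2T_\theta).$$
The lower bounds now follow from (10) and Lemma 3.

The same estimate and Lemma 2 show that the coupon rule with $m=1$ has $\mathbb E_\theta\tau_\theta\le\kappa_HT_\theta+K\ln(2T_\theta)$. In particular, $V_\theta\le KT_\theta$. Lemma 1 then gives the first two upper bounds. For the third, combine Lemmas 1 and 2 with (7) and $T_\theta(\gamma/m)\le K\gamma/m$. ∎

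### C. Asymptotic Optimality and Sharpness

We can now state the main result.

**Theorem 3 (Optimal ABR for Arbitrary Distributions).** *Under Validity alone, (1) holds for every $\delta\le1/4$. Moreover,*
$$V-K\le\frac{\mathrm{ABR}^*}{\delta}\le\frac{\mathrm{ABR}(\chi_*)}{\delta}\le V+K\ln(2T).\tag{11}$$
*In particular, $\mathrm{ABR}(\chi_*)/\mathrm{ABR}^*\to1$ as $\delta\to0$ whenever $T\to\infty$.*

*Proof:* For an arbitrary strategy, put $z=p_e/\delta$. Averaging (10) over $\theta$ gives
$$\mathrm{ABR}/\delta\ge V-K\big(1+\ln^+(Hz)\big)+z.$$
Minimizing over $z\ge0$ proves the lower bound in (11). The remaining bounds follow by averaging Theorem 2 over $\theta$, using the concavity of the logarithm, and applying Theorem 1. ∎

**Corollary 1 (Scaling Laws in $\delta$).** *For a fixed model, as $\delta\to0$, both $\mathrm{ABR}^*$ and $\mathrm{ABR}(\chi_1)$ are*
$$\Theta(\delta T)=\Theta\Big(\frac{\delta\gamma}{\min_{i\ne j}\max_aD_\gamma(f_i^a\Vert f_j^a)}\Big).$$
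*Furthermore:*

1. *This order is $\delta\ln(1/\delta)$ if and only if some ordered pair $i\ne j$ has finite KLD under every action.*
2. *It is $\delta$ if and only if every ordered pair $i\ne j$ has an action with $\mathbb P_{f_i^a}(f_j^a(X)=0)>0$.*
3. *Suppose that $mT(\gamma/m)/T(\gamma)\to1$ for every fixed $m$, as happens in case 1. Then $\mathrm{ABR}^*\sim\delta T$, and $\chi_m$ attains this when $m\to\infty$ slowly enough.*

*Proof:* Deciding without a sample errs with probability at least $1/2$, and taking a sample costs $\delta$. Hence $\mathrm{ABR}^*\ge\delta$, which together with (1) gives the order $\delta T$.

At $\beta=\gamma$, the value in (5) lies between $|\mathcal A|^{-1}$ and $1$ times $\min_j\max_aD_\gamma(f_i^a\Vert f_j^a)$. This proves the displayed formula. Claims 1 and 2 follow from the limits of $D_\gamma$ and $D_\gamma/\gamma$.

In case 1, $T(\gamma)/\gamma$ decreases to a positive limit, so the condition of claim 3 holds. Under that condition, $T$ grows faster than $\sqrt\gamma$, since $T(\gamma)/T(\gamma/2)\to2$. Theorem 2 then gives $\limsup\mathrm{ABR}(\chi_m)/(\delta T)\le\kappa_{H,m}/m$ for each fixed $m$. This bound tends to $1$ by (7), and a diagonal choice of $m$ completes the proof. ∎

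Every model of [1] falls under cases 1 and 3, where we recover Chernoff's constant. Thus the constant $1$ in (1) is attained. The constant $\kappa_H$ is attained too, so no other algorithm can improve it.

**Theorem 4 (Sharpness).** *For every $H\ge2$, there is a model with one action and a common countable support for which $T\to\infty$ and*
$$\limsup_{\delta\to0}\frac{\mathrm{ABR}^*}{\delta T}=\kappa_H.$$

*Proof:* We let evidence arrive in rare jumps that fall just short of the threshold, so that each rival needs two of them. See Appendix A-E. ∎

The selection of an optimal action sequence for a multi-iteration algorithm is the subject of the NP-hardness result [1, Theorem 3]. For unrestricted strategies with finite KLDs, the leading constant is given by linear programming. In general, even approximating it is hard, at a ratio that asymptotically matches the gap in (1).

**Theorem 5 (Hardness).** *There are two fixed distributions with the following property. For every $\varepsilon>0$, it is NP-hard to approximate*
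$$\lim_{\delta\to0}\frac{\mathrm{ABR}^*}{\delta\ln\ln(1/\delta)}$$
*within a factor $(1-\varepsilon)\ln H$, even when every $f_i^a$ is one of these two distributions and the limit is finite and positive.*

*Proof:* We reduce from Set Cover. See Appendix A-F. ∎

### D. Space and Runtime Complexity

Algorithm $\chi_m$ uses a precomputed table of $O(|\mathcal A|H^2)$ capped divergences, each a single integral. Its running state consists of $O(H^2)$ LLRs and their maxima.

By (12) in the appendix, each weight $w_j$ is a linear combination of the integrals $\int_0^\infty s^ke^{-ls}ds=k!/l^{k+1}$ with $k\le mn$ and $1\le l\le n$. Selecting an action therefore takes $\mathrm{poly}(H,m)+O(|\mathcal A|H)$ arithmetic operations. We make no efficiency claim for $\chi_*$.

## VI. Examples

Consider a receiver that must locate an impulsive interferer in one of $H$ frequency bands. Action $a\in\mathcal H$ probes band $a$. Band $\theta$ returns a heavy-tailed sample, and every other band returns a standard normal one.

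Suppose first that the interferer has Student's $t$ distribution with two degrees of freedom. The LLR from band $\theta$ exceeds $y$ with probability asymptotic to $1/(2y)$, so its capped divergence is asymptotic to $\frac12\ln\gamma$. The other bands have finite KLDs. Hence $T\sim2\gamma/\ln\gamma$, and Corollary 1 gives
$$\mathrm{ABR}^*\sim\frac{2\delta\ln(1/\delta)}{\ln\ln(1/\delta)}.$$

A heavier tail changes the power of the logarithm.

**Proposition 1.** *For a standard Cauchy interferer,*
$$\mathrm{ABR}^*\sim\delta\sqrt{2\ln(1/\delta)}.$$
*In contrast, any strategy with $p_e\le\delta$ that repeats a fixed first action until it permanently discards a hypothesis has ABR $\Omega(\delta\ln(1/\delta))$.*

*Proof:* See Appendix A-G. ∎

All three algorithms of [1] have the structure in the second statement. At error level $\delta$, their ABR in this model exceeds that of $\chi_1$ by a factor $\Omega(\sqrt{\ln(1/\delta)})$.

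## VII. Conclusions

Capping the LLRs at the decision threshold extends Chernoff's game to every finite model. The resulting value determines the optimal ABR between the sharp factors $1$ and $\kappa_H$, up to a logarithmic remainder, and a deterministic elimination algorithm achieves the upper bound.

We leave open: (i) the best dependence of the remainder on $H$ and $h$; (ii) the sharp constant for LLR tails of a prescribed index; and (iii) the extension to composite hypotheses.

## Appendix A: Miscellaneous Proofs

### A. Proof of Lemma 1

Generate the exploration rounds and all the tracks in advance, independently given $\theta$. By (2) and Markov's inequality, the leader of iteration $r$ is wrong with probability at most $ne^{-hr}$. The expected number of samples on wrong tracks is therefore at most
$$\sum_{r\ge1}2e^{hr/2}\,ne^{-hr}\le K.$$
Let $r_0$ be the last iteration with a wrong leader, or $0$ if there is none. Then $\mathbb E_\theta r_0\le\sum_rrne^{-hr}\le K$.

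Track $\theta$ receives at most $\tau_\theta$ samples, because by then all other hypotheses have been discarded. Any iteration $r>r_0$ with $e^{hr/2}\ge\tau_\theta$ is long enough to finish this track. Hence the number of rounds is at most $r_0+1+(2/h)\ln\tau_\theta$. Adding the three contributions and using $\mathbb E_\theta\ln\tau_\theta\le\ln v$ proves the lemma. ∎

### B. Proof of Lemma 2

*1) Properties of the potential.* For $s,z\ge0$, let
$$F_s(z)=\mathbb P\big(G_j(m+1-\lfloor z+U_j\rfloor)\le s\big),$$
which does not depend on $j$. As a function of $z$, it is nondecreasing, linear between consecutive integers, and equal to $1$ for $z\ge m+1$. By independence, $\Psi(x)=\int_0^\infty\big(1-\prod_jF_s(x_j)\big)ds$. Hence, for $y\ge0$,
$$\Psi(x)-\Psi(x+ye_j)=\int_0^\infty\big(F_s(x_j+y)-F_s(x_j)\big)\prod_{l\ne j}F_s(x_l)\,ds.\tag{12}$$
This difference is nonnegative, is nondecreasing in each $x_l$ with $l\ne j$, and vanishes when $x_j\ge m+1$.

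For every integer $r$ and every $s>0$,
$$\mathbb P(G_j(r-1)\le s)-\mathbb P(G_j(r)\le s)=\frac{d}{ds}\mathbb P(G_j(r)\le s).$$
Indeed, both sides equal $e^{-s}s^{r-1}/(r-1)!$ if $r\ge1$, and both vanish otherwise. Averaging over $U_j$ gives $F_s(z+1)-F_s(z)=\partial_sF_s(z)$. Summing (12) over $j$ with $y=1$, we obtain
$$\sum_jw_j(x)=\int_0^\infty\partial_s\prod_jF_s(x_j)\,ds=1-\prod_j\min\{1,(x_j-m)^+\}.\tag{13}$$
In particular, $w(x)$ is a probability vector whenever some $x_j\le m$.

Now let $x_j$ increase. By (12), no $w_l$ with $l\ne j$ decreases. By (13), the sum of all the weights does not increase. Hence $w_j$ is nonincreasing in $x_j$. At an integer $x_j$, the slope of $\Psi$ on $[x_j,x_j+1]$ is $-w_j(x)$. Thus $\Psi$ is convex in each coordinate separately.

We draw two consequences. First,
$$\Psi(x)-\Psi(x+y)\ge\sum_jy_jw_j(x)\qquad\text{for }y\in[0,1]^n.\tag{14}$$
To see this, raise the coordinates one at a time. By (12), raising coordinate $j$ lowers $\Psi$ by at least $\Psi(x)-\Psi(x+y_je_j)$. By convexity, this is at least $y_jw_j(x)$.

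Second,
$$\sum_j\big(w_j(x')-w_j(x)\big)^+\le\|x'-x\|_1\qquad\text{for }x'\ge x.\tag{15}$$
It suffices to raise a single coordinate $x_l$ by some $u\ge0$. The weight $w_l$ lies in $[0,1]$ and is linear in $x_l$ between integers, so it falls by at most $u$. By (13), the other weights together rise by no more than $w_l$ falls.

*2) A pathwise inequality.* Drop the index $\theta$ from $L_{\theta j}$ and $M_{\theta j}$, and let $\ell_j(t)\in(-\infty,\infty]$ be the LLR of sample $t$. Define the drawdown
$$Q_j(t)=\begin{cases}M_j(t)-L_j(t),&x_j(t)<m+1,\\0,&x_j(t)=m+1,\end{cases}$$
and put $\Delta Q_j(t)=Q_j(t)-Q_j(t-1)$ and $Q^*=\sup_{j,t}Q_j(t)$.

Suppose that $x_j(t-1)<m+1$. Then $Q_j(t)=(Q_j(t-1)-\ell_j(t))^+$, and $M_j$ increases by
$$\big(\ell_j(t)-Q_j(t-1)\big)^+=\ell_j(t)+\Delta Q_j(t).$$
Let $\beta y_j(t)$ be the minimum of this increase and $\beta$. Then
$$\beta y_j(t)\ge\min\{\ell_j(t),\beta\}+\Delta Q_j(t).$$
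Equality holds if $\ell_j(t)\le\beta$. Otherwise, the inequality follows from $\Delta Q_j(t)\le0$.

If instead $x_j(t-1)=m+1$, then $w_j(x(t-1))=0$, and we put $y_j(t)=0$.

Since $\Psi$ is nonincreasing, and constant in each coordinate beyond $m+1$, we have $\Psi(x(t))\le\Psi(x(t-1)+y(t))$. Write $w_j(t)=w_j(x(t))$. Summing (14) up to any finite time $\sigma\ge1$, and using $\Psi\ge0$ and $\Psi(0)=\kappa_{H,m}$, gives
$$\beta\kappa_{H,m}\ge\sum_{t=1}^{\sigma}\sum_jw_j(t-1)\big[\min\{\ell_j(t),\beta\}+\Delta Q_j(t)\big].$$

As $Q_j(0)=0$, summation by parts yields
$$\sum_{t=1}^\sigma w_j(t-1)\Delta Q_j(t)=w_j(\sigma-1)Q_j(\sigma)-\sum_{t=1}^{\sigma-1}Q_j(t)\big(w_j(t)-w_j(t-1)\big).$$
The path $x(t)$ is nondecreasing and stays in $[0,m+1]^n$. By (15), the sum of the last expression over $j$ is at least $-n(m+1)Q^*$. Therefore,
$$\sum_{t=1}^{\sigma}\sum_jw_j(t-1)\min\{\ell_j(t),\beta\}\le\beta\kappa_{H,m}+n(m+1)Q^*.\tag{16}$$

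*3) Taking expectations.* Suppose that $Q_j(t)>u\ge0$, and let $k=\lfloor M_j(t)\rfloor$. Then $0\le k<(m+1)\beta\le2\gamma$. Moreover, $L_j$ has fallen by more than $u-1$ since the first time it was at least $k$. Applying (3) after each of these stopping times, for every $j$ and $k$, gives
$$\mathbb P_\theta(Q^*>u)\le n(2\gamma+1)e^{1-u}.$$
Hence
$$\mathbb E_\theta Q^*\le2+\ln\big(n(2\gamma+1)\big)\le\ln(20H\gamma).$$

On $\{t\le\tau_\theta\}$, some $x_j(t-1)$ is below $m$, so $w(t-1)$ is a probability vector. By (5) and (8), the $t$th term on the left of (16) then has conditional mean at least $\beta/T_\theta(\beta)$. Taking $\sigma=\min\{\tau_\theta,t_0\}$ for a fixed $t_0$, we obtain
$$\frac{\beta}{T_\theta(\beta)}\,\mathbb E_\theta\sigma\le\beta\kappa_{H,m}+n(m+1)\ln(20H\gamma).$$
Let $t_0\to\infty$ and use $n(m+1)/\beta\le2Hm^2/\gamma$. ∎

### C. Proof of Lemma 3

Take a rule with $\mathbb E_\theta\tau_\theta<\infty$, and let $N_a$ count the uses of action $a$ up to $\tau_\theta$. Fix $j\ne\theta$ and put $b=\gamma-\ln\gamma>0$. Let $\sigma\le\tau_\theta$ be the first exit time of $L_{\theta j}$ from $(-\ln\gamma,b)$.

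This interval has length $\gamma$. Hence only the last increment can exceed $\gamma$, and if it does, its capped value still carries the sum past $b$. Thus,
$$\sum_{t\le\sigma}\min\{\ell_j(t),\gamma\}\ge\min\{L_{\theta j}(\sigma),b\}.$$
By (3), the exit is upward with probability at least $1-1/\gamma$, and the negative part of $L_{\theta j}(\sigma)$ has mean at most $1$. The right side therefore has mean at least $\gamma-\ln\gamma-2$.

The capped increments have uniformly bounded conditional absolute means, so Wald's identity applies to the left side. Since $D_\gamma\ge0$ and $\sigma\le\tau_\theta$,
$$\sum_a\mathbb E_\theta[N_a]\,D_\gamma(f_\theta^a\Vert f_j^a)\ge\gamma-\ln\gamma-2.$$
This holds for every $j\ne\theta$. Taking $\lambda_a=\mathbb E_\theta N_a/\mathbb E_\theta\tau_\theta$ in (5) completes the proof. ∎

### D. Proof of Lemma 4

Let $u\ge0$. By (2), the probability that $r$ fresh rounds give an LLR below $u$ against some rival is at most $ne^{u/2-hr}$. Repeated rounds therefore raise all $n$ LLRs by at least $u$ in an expected number of samples at most $K(1+u)$. Follow the given rule until $\sigma$, and then use rounds with $u=(\gamma-\min_jL_{\theta j}(\sigma))^+$. This proves (9).

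Now consider a strategy, and put $W=\min_jL_{\theta j}(N)$. For $b<0$, (3) gives $\mathbb P_\theta(W<b)\le ne^b$. For $b\ge0$, (4) gives
$$\mathbb P_\theta(W<b)\le\mathbb P_\theta(\hat\theta\ne\theta)+e^b\sum_{j\ne\theta}\mathbb P_j(\hat\theta=\theta)\le Hp_ee^b.$$
Since these probabilities are also at most $1$,
$$\mathbb E_\theta(\gamma-W)^+=\int_{-\infty}^\gamma\mathbb P_\theta(W<b)\,db\le n+1+\ln^+(Hp_ee^\gamma).$$
Substituting this into (9) with $\sigma=N$ proves (10). ∎

### E. Proof of Theorem 4

For $k\ge1$, let $p_k=2^{-k^2}$ and $z_k=4^{k^2}$, and put $C=\sum_kp_k(n+e^{-z_k})$. The single action returns a symbol $(j,k)\in\mathcal H\times\{1,2,\dots\}$ with probability
$$f_i(j,k)=\begin{cases}p_k/C,&j\ne i,\\p_ke^{-z_k}/C,&j=i.\end{cases}$$
The LLR of $\theta$ against $j$ is $z_k$ at $(j,k)$, $-z_k$ at $(\theta,k)$, and zero elsewhere. We call $k$ the level of the symbol. Note that
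$$\sum_{l<k}p_lz_l=O(4^{-k})\,p_kz_k,\qquad\sum_{l>k}p_l=O(4^{-k})\,p_k.\tag{17}$$

The support is common, so $D_\gamma/\gamma\to0$ and $T\to\infty$. Set $\gamma_k=(1+1/k)z_k$ and $t_k=C/p_k$. By (17), every pair has $D_{\gamma_k}\sim p_kz_k/C$. Hence $T(\gamma_k)\sim t_k$.

Fix $s>0$ and consider the first $\lfloor st_k\rfloor$ samples under $\theta$. By (17) and Markov's inequality, the following hold with probability $1-O(k4^{-k})$:

- No level above $k$ occurs.
- The values $z_l$ of all observed symbols with level $l<k$ sum to less than $z_k/k$.

On this event, $M_{\theta j}$ can reach $\gamma_k$ only if $(j,k)$ occurs at least twice. The counts of the $n$ symbols $(j,k)$ with $j\ne\theta$ converge jointly to independent Poisson variables of mean $s$. Therefore, at threshold $\gamma_k$,
$$\liminf_{k\to\infty}\mathbb P_\theta(\tau_\theta>st_k)\ge1-\big(1-(1+s)e^{-s}\big)^n.$$

Integrating over $s$ and applying Fatou's lemma gives $\liminf_kV_\theta(\gamma_k)/t_k\ge\kappa_H$ for every $\theta$. Along $\delta_k=He^{-\gamma_k}$, (11) now shows that the upper limit in the theorem is at least $\kappa_H$. The reverse inequality follows from (1). ∎

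### F. Proof of Theorem 5

For every $\varepsilon>0$, approximating the minimum size of a set cover of an $n$-element universe within $(1-\varepsilon)\ln n$ is NP-hard [18]. Take an instance on $\{1,\dots,n\}$ with optimum $c$. Add all singletons to its family of sets, which leaves $c$ unchanged.

Let $g$ be the distribution on $[1,\infty)$ with tail $u(x)=1/(1+\ln x)$. Let $f$ have density $e^{-x}g(x)$ on $[1,\infty)$, with its remaining mass at $0$. The hypotheses are $0,\dots,n$, and the actions are the sets $S$ of the instance. Put $f_j^S=f$ if $j\in S$, and $f_j^S=g$ otherwise.

Under $j\ge1$, action $\{j\}$ returns $0$ with probability at least $1-1/e$. This outcome is impossible under every other hypothesis, so $V_j(\gamma)\le2$.

Under hypothesis $0$, every action $S$ returns $X\sim g$, adds $X$ to $L_{0j}$ for $j\in S$, and leaves the other LLRs unchanged. Repeating each set of an optimal cover until $X\ge\gamma$ shows that $V_0(\gamma)\le c/u(\gamma)$.

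Conversely, take any rule with $\mathbb E_0\tau_0\le c/u(\gamma)+1$. We have
$$\mathbb E_0[X\mathbf 1\{X<\gamma\}]=\int_1^\gamma\frac{dx}{(1+\ln x)^2}=o(\gamma u(\gamma)).$$
By Wald's identity and Markov's inequality, the samples below $\gamma$ taken up to $\tau_0$ sum to less than $\gamma$ with probability $1-o(1)$. On that event, the sets that returned a sample of at least $\gamma$ must form a cover, so there are at least $c$ such samples. Their expected number is $u(\gamma)\mathbb E_0\tau_0$.

It follows that $V_0(\gamma)\sim c\ln\gamma$. By (11) and Lemma 3, the limit in the theorem equals $c/H$. Since $H=n+1$, approximating it within $(1-\varepsilon)\ln H$ approximates $c$ within $(1-\varepsilon/2)\ln n$ for large $n$. ∎

### G. Proof of Proposition 1

The LLR of the Cauchy density against the normal density is
$$Y(x)=\frac{x^2}{2}-\ln(1+x^2)+\frac12\ln\frac2\pi\ \ge-1.$$
Probing band $\theta$ adds $Y(X)$ to every $L_{\theta j}$, where $X$ is Cauchy. In this case $\mathbb P(Y>y)\sim2/(\pi\sqrt{2y})$. Probing any other band adds at most $1$ to each $L_{\theta j}$.

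Generate the samples of band $\theta$ in advance, and let $\nu(b)$ be the number of them needed for the sum of the $Y^+$ to reach $b$. For nonnegative steps whose tail is regularly varying with index $-\alpha\in(-1,0)$, the renewal theorem [19, Section XIV.3] states that
$$\mathbb E\nu(b)\,\mathbb P(Y>b)\to\frac{\sin\pi\alpha}{\pi\alpha}.$$
With $\alpha=1/2$, this gives $\mathbb E\nu(b)\sim\sqrt{2b}$. Also, $\nu(b)$ is at most the geometric waiting time for a single step above $b$, so $\mathbb E\nu(b)^2=O(b)$.

Fix $\varepsilon\in(0,1)$. For an upper bound, probe band $\theta$ until $\sigma=\nu((1+\varepsilon)\gamma)$. The shortfall in (9) is at most $(\sigma-\varepsilon\gamma)^+\le\sigma^2/(\varepsilon\gamma)$, whose mean is bounded. Hence $V_\theta(\gamma)\le(1+o(1))\sqrt{2(1+\varepsilon)\gamma}$.

For a lower bound, take a rule with $\mathbb E_\theta\tau_\theta\le V_\theta+1$. The event $\{\tau_\theta>\varepsilon\gamma\}$ has probability $o(1)$. Outside it, the other bands contribute at most $\varepsilon\gamma$ to each LLR, so $\tau_\theta\ge\nu((1-\varepsilon)\gamma)$. By the Cauchy-Schwarz inequality,
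$$\mathbb E_\theta\tau_\theta\ge\mathbb E\nu((1-\varepsilon)\gamma)-o(\sqrt\gamma).$$
Letting $\varepsilon\to0$ gives $V_\theta(\gamma)\sim\sqrt{2\gamma}$, and (11) proves the first claim.

For the second claim, let $a$ be the first action and take $\theta\ne a$. Let $E_j$ be the event that the first discard occurs within $t$ samples and includes $j$. On these samples, the likelihood ratio of $\theta$ against $j$ is at most $e^t$. Hence
$$\mathbb P_\theta(E_j)\le e^t\,\mathbb P_j(E_j)\le e^tH\delta.$$
With $t=\lfloor\ln(1/(2H^2\delta))\rfloor$, the union of the $E_j$ has probability at most $1/2$. Thus $\mathbb E_\theta N\ge t/2$ for each $\theta\ne a$, and the ABR is $\Omega(\delta\ln(1/\delta))$. ∎
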